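\documentclass{scrartcl}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\VAR}{\mathbf{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\no}[1]{\|#1\|_{\circ}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries Statistically efficient deep learning}

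\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
We consider nonparametric regression by over-parametrized deep logistic networks, trained by gradient descent from uniformly distributed initial weights. For such networks Kohler and Krzy\.zak (2025) proved an error bound which exceeds the minimax rate by a factor $c\cdot n^\epsilon$. We prove a bound with leading constant $1+\epsilon$ and an explicit variance term. It holds for the last iterate and for averages of finitely many iterates, and for every design with bounded support.

With parameters chosen by splitting of the sample, the averaged network attains on Sobolev balls the minimax risk itself, including Pinsker's constant. Polynomial size and training time suffice for a factor $1+\epsilon$, and arbitrarily slow superpolynomial growth suffices for a factor $1+o(1)$. The estimate uses no knowledge of the smoothness, the radius of the ball, the design density or the conditional variance, and two hidden layers are enough for every smoothness.

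\section{Introduction}

\subsection{Scope of this paper}
A rate of convergence cannot distinguish between two estimates whose errors differ by a constant factor. In a simulation, however, such a factor decides which estimate is better. Kohler and Krzy\.zak (2025) constructed a deep network estimate from theoretical considerations and found that on simulated data it does as well as a smoothing spline. Their theory leaves room for a loss which grows like a small power of the sample size. Here we show that, if a few iterates of gradient descent are averaged, networks of this kind need not lose even a constant factor against the best possible estimate.

\subsection{Nonparametric regression}
Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a random vector in $\R^d\times\R$ with $\EXP Y^2<\infty$. An estimate $m_n$ of $m(x)=\EXP\{Y|X=x\}$ is computed from $(X_1,Y_1),\dots,(X_n,Y_n)$ and is judged by its $L_2$ error
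\[
\|m_n-m\|_X^2=\int|m_n(x)-m(x)|^2\,\PROB_X(dx).
\]

\begin{definition}
Write $p=q+s$ with $q\in\N_0$ and $s\in(0,1]$. We call $m:\R^d\to\R$ $(p,C)$--smooth if all its partial derivatives of order $q$ exist and are H\"older continuous with exponent $s$ and constant $C$.
\end{definition}

For such functions the minimax rate is $n^{-2p/(2p+d)}$ (Stone (1982)). If smoothness is measured by a Sobolev norm, the constant in front of this rate can be determined too. This was discovered by Pinsker (1980) in the white noise model. An estimate which attains the constant is called asymptotically efficient.

\subsection{Deep networks learned by gradient descent}
Kohler and Krzy\.zak (2025) use a linear combination of $K$ parallel logistic networks of depth $L$ and width $r$. Initially the input weights are uniform on $[-A,A]$, the inner weights are uniform on $[-B,B]$, and the outer weights are zero. Their Theorem 1 assumes that $X$ and $m$ are bounded, that $\EXP e^{cY^2}<\infty$ for some $c>0$, and that $K$ is at most polynomial in $n$. It states
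\begin{equation}\label{old}
\EXP\|m_n-m\|_X^2\le c(\epsilon)\cdot\left(\EXP\inf_{\bw:\|\bw-\bw^{(0)}\|\le1/n}\|f_\bw-m\|_X^2+\frac{A^d\cdot B^{(L-1)d}}{n^{1-\epsilon}}\right),
\end{equation}
where $f_\bw$ is the network with weights $\bw$, and $\bw^{(0)}$ is the starting point. For $(p,C)$--smooth $m$, and with $L,r,K,A$ depending on $p$, this gives the rate $n^{-2p/(2p+d)+\epsilon}$. They ask whether $\epsilon$ can be removed. The best later bound of this type known to us is due to Kohler, Krzy\.zak and Molinero R\"omer (2026b), who obtain $(\log n)^{4dL+3}\cdot n^{-2p/(2p+d)}$ for randomly pruned networks.

\subsection{Main results}
We keep the topology and the uniform initialization, and we train all weights by gradient descent with a constant stepsize. Our analysis shows that after $t=n^\kappa$ steps, with $\kappa$ large, the network behaves like a projection onto the frequencies up to about
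\[
\frac{A\cdot\log t}{2\rho}.
\]
Here $\rho=\rho(L,r,B)$ is an explicit number, which measures how close the complex singularities of a subnetwork can come to the real domain. The cutoff does not depend on the design density. The precise statements are as follows.

Theorem \ref{th1} sharpens (\ref{old}). The factor in front of the approximation error becomes $1+\epsilon$, and the term containing $n^\epsilon$ is replaced by an explicit variance term. The theorem covers the last iterate and averages of several iterates. Corollary \ref{co1} deduces the rate $n^{-2p/(2p+d)}$, adaptively in $p$, for every bounded design and all errors with bounded conditional variance.

Theorem \ref{th2} shows that the constants in Theorem \ref{th1} are the right ones. For a Sobolev ball $\W$ of any order $p>0$, an unknown continuous design density and heteroscedastic normal errors, our adaptive estimate $\hat m_n$ with at most $n^\kappa$ steps per run satisfies
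\[
\limsup_{n\to\infty}\ \frac{\sup_{m\in\W}\EXP\|\hat m_n-m\|_X^2}{\inf_{\tilde m_n}\sup_{m\in\W}\EXP\|\tilde m_n-m\|_X^2}\le1+\frac c\kappa ,
\]
where the infimum is over all estimates. If $\kappa\to\infty$ slowly, the ratio tends to one.

\subsection{Discussion of related results}
The topology and the initialization are taken from Kohler (2025) and Kohler and Krzy\.zak (2025). The latter paper also selects $A$ and $B$ by splitting of the sample in its simulations. Kohler, Krzy\.zak and Molinero R\"omer (2026a, 2026b) treat dependent data and designs on or near manifolds, which we do not pursue. Nagler (2026) proves the minimax rate without logarithmic factors for ReLU networks which minimize the empirical risk. For networks trained by gradient methods, optimal rates over classes defined through the neural tangent kernel are given by Nitanda and Suzuki (2021) and Zhou et al.\ (2026). These results concern rates and do not determine the constant.

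Sharp constants in regression were obtained by Nussbaum (1985) with splines, and adaptively, for random design and heteroscedastic errors, by Efromovich and Pinsker (1996). Lu et al.\ (2024) compute Pinsker's bound for inner product kernels in large dimensions. Our lower bound follows the classical argument with a normal prior (see Chapter 3 of Tsybakov (2009)). We include it because we need it for our particular class and loss. The new part of Theorem \ref{th2} is the upper bound.

Several of our tools have earlier sources. Averaging of iterates is studied by Polyak and Juditsky (1992) and, for deep networks, by Izmailov et al.\ (2018). Neu and Rosasco (2018) observed that weighted averaging acts as regularization. The description of gradient descent as a spectral filter is standard, see Raskutti, Wainwright and Yu (2014). Our inner weights hardly move, so we work in the lazy regime of Chizat, Oyallon and Bach (2019) and use random features as in Rahimi and Recht (2008). The representation of plane waves by ridge functions goes back to Irie and Miyake (1988). Fu and Wang (2026) use deconvolution of band-limited functions, also with a logarithmic gap between weight size and bandwidth, to get optimal approximation orders for shallow sigmoidal networks. Counting dimensions by volume in space times volume in frequency is familiar from Landau (1967). Our leave-one-out argument is modeled on those of Forster and Warmuth (2002) and Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy (2021) for least squares. Patil, Wu and Tibshirani (2024) analyze leave-one-out errors of gradient descent in a different regime. Selection among estimates under moment conditions is treated by Wegkamp (2003).

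\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_2$ for the norm of $L_2(\R^d)$, and $\vol$ for the Lebesgue measure. We fix an arbitrary norm $\no{\cdot}$ on $\R^d$, with unit ball $\mathbb B$ and dual norm $\|\cdot\|_*$. The Fourier transform is $\hat f(\omega)=\int f(x)e^{-\ii\langle\omega,x\rangle}dx$. The unit vectors are $e_i$, the order of symmetric matrices is $\preceq$, and $T_\beta z$ is the point of $[-\beta,\beta]$ closest to $z$. Cubes are parallel to the axes. The letters $c,c'$ denote positive constants which may change from line to line.

\subsection{Outline}
Section \ref{se2} describes the estimate, Section \ref{se3} states the results, and Section \ref{se4} proves them.

\section{Definition of the estimate}\label{se2}

\subsection{Topology of the network}
Let $\sigma(z)=1/(1+e^{-z})$, $L\ge2$ and $r\ge1$. A subnetwork is a function $\phi_\theta=f_1^{(L)}$ given by
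\[
f_i^{(1)}(x)=\sigma(\langle a_i,x\rangle+b_i),\qquad
f_i^{(l)}(x)=\sigma\Big(\sum_{j=1}^rw_{i,j}^{(l-1)}f_j^{(l-1)}(x)+w_{i,0}^{(l-1)}\Big)\quad(l=2,\dots,L).
\]
Layers $1,\dots,L-1$ have $r$ neurons and layer $L$ has one. The vector $\theta\in\R^D$ collects all weights, so $D=r(d+1)+(L-2)r(r+1)+r+1$. The whole network is
\[
f_\bw(x)=\sum_{k=1}^Kw_k\cdot\phi_{\theta_k}(x),\qquad\bw=(w_k,\theta_k)_{k=1,\dots,K}.
\]

\subsection{Initialization of the weights}
For $A,B,\Lambda\ge1$ let $\Theta$ be the set of all $\theta$ with
\[
\no{a_i}\le A,\qquad|b_i|\le\Lambda A,\qquad|w_{i,j}^{(l)}|\le B\qquad\text{for all }i,j,l.
\]
In $\bw^{(0)}$ all $w_k$ are zero, and $\theta_1,\dots,\theta_K$ are uniform on $\Theta$ and independent of each other and of the data. For the maximum norm and $\Lambda=1$ this is the initialization of Kohler and Krzy\.zak (2025).

\subsection{Gradient descent}
With $F_n(\bw)=\frac1n\sum_{i=1}^n|f_\bw(X_i)-Y_i|^2$ we update all weights by
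\[
\bw^{(t+1)}=\bw^{(t)}-\frac1{4K}\cdot\nabla_\bw F_n(\bw^{(t)}).
\]

\subsection{Averaging and truncation}\label{se2avg}
Given positive integers $\kappa_1\le\dots\le\kappa_J$ and $\beta\ge1$, put $t_j=n^{\kappa_j}$ and
\[
\bar\bw=\frac1J\sum_{j=1}^J\bw^{(t_j)},\qquad m_n(x)=T_\beta f_{\bar\bw}(x).
\]
For $J=1$ this is the truncated last iterate.

\subsection{Data-dependent choice of the parameters}\label{se2ad}
Fix $L$, $r$ and $B$. Let $\Lambda=\log n$, or let $\Lambda\ge1$ be a constant larger than the maximum of $\|x\|_*$ over the support of $X$. Let $\kappa\in\N$ be constant, or let it tend to infinity with $\kappa\le\log\log n$. Put $K=n^{4\kappa+4}$. For all
\[
A\in\{e^{i/\log n}:i\in\N_0,\ i\le(\log n)^2\},\quad\beta\in\{1,\dots,\lceil\log n\rceil\},\quad J\le\kappa,\quad\kappa_1\le\dots\le\kappa_J\le\kappa
\]
compute the estimate of Subsection \ref{se2avg} from the first $n_l=n-\lceil n/\log n\rceil$ observations. There are at most $(\log n)^c$ such candidates. The estimate $\hat m_n$ is the candidate with the smallest empirical $L_2$ risk on the remaining observations.

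\section{Rate of convergence and optimal constant}\label{se3}

\subsection{A general result}
Define
\begin{equation}\label{rho}
y_L=\pi,\quad y_l=2\arctan\frac{2y_{l+1}}{rB}\ \ (l=L-1,\dots,1),\quad\rho=y_1,\quad\Omega=\frac{A\cdot\log n}{2\rho}.
\end{equation}
From $\min\{z,1\}\le2\arctan z<\pi$ for $z\ge0$ we get $(rB)^{-(L-1)}\le\rho<\pi$.

Let $\Theta^+$ be the set of points with distance at most $1/n$ from $\Theta$. Let $\G(\tau)$ consist of all finite sums $\sum_l\alpha_l\phi_{\vartheta_l}$ with $\vartheta_l\in\Theta^+$ and $\sum_l|\alpha_l|\le\tau$. Our approximation error is
\[
\Delta(\tau)=\inf_{f\in\G(\tau)}\|f-m\|_X^2 .
\]
Let $S$ be the support of $X$. Let $U\subseteq S$ be the open set of all points which have a neighborhood on which $\PROB_X$ dominates a positive multiple of the Lebesgue measure. For a function $v\ge0$ on $S$ put
\[
V=\frac{\vol(\mathbb B)}{(2\pi)^d}\int_Sv(x)\,dx,\qquad\text{and set}\qquad\gamma_j=\frac{2j-1}{J^2},\quad\gamma_j'=\frac{2(J-j)+1}{J^2}.
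\]
Both the $\gamma_j$ and the $\gamma_j'$ sum to one.

\begin{theorem}\label{th1}
Fix a distribution $\PROB_X$ with bounded support $S$, a continuous function $v:S\to[0,\infty)$, the parameters $L,r,\beta,\kappa_1\le\dots\le\kappa_J$, and $c_1,c_2,\epsilon>0$. There are $c_3$ and $n_0$, depending only on these quantities and on the norm, with the following property. Let $n\ge n_0$,
\begin{equation}\label{par}
1\le\nu,B,\Lambda\le c_1\log n,\qquad\log n\le A\le n^{1/d-c_2},\qquad K\ge n^{4\kappa_J+4},
\end{equation}
and assume $|m|\le\beta$ on $S$ and $\VAR\{Y|X\}\le\nu\cdot v(X)$ a.s. Then the estimate of Subsection \ref{se2avg} satisfies
\begin{align*}
\EXP\|m_n-m\|_X^2\le{}&(1+\epsilon)\cdot\left(\sum_{j=1}^J\gamma_j\cdot\Delta\big(n^{\kappa_j/2-2D-2}\big)+\frac{\nu V}n\sum_{j=1}^J\gamma_j'\cdot\big((\kappa_j+7)\,\Omega\big)^d\right)\\
&+\big(c_3\cdot\vol(S\setminus U)+\epsilon\nu\big)\cdot\frac{\Omega^d}n .
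\end{align*}
\end{theorem}

\noindent\textbf{Remark 1.}
The main case is $\nu=1$, which needs only a bounded conditional variance. The factor $\nu$ serves to include the assumption $\EXP e^{cY^2}<\infty$. Under that assumption, Jensen's and Markov's inequalities show that $\EXP\{Y^2|X\}>(3/c)\log n$ has probability $O(n^{-3})$. Replace $Y$ by $m(X)$ on this event. This preserves $m$, and it changes the sample only with probability $O(n^{-2})$. The theorem applies to the new data with $v=3/c$ and $\nu=\log n$.

\medskip
\noindent\textbf{Remark 2.}
Suppose (\ref{old}) is applied with at most $n^\kappa$ subnetworks. Every network in its infimum then belongs to $\G(n^{\kappa/2-1})$. Take $J=1$ and $\kappa_1\ge\kappa+4D+2$. Under (\ref{par}), the last iterate satisfies
\[
\EXP\|m_n-m\|_X^2\le(1+\epsilon)\cdot\big(\text{approximation term in (\ref{old})}\big)+c\cdot\nu\cdot(\log n)^d\cdot\frac{A^dB^{(L-1)d}}n .
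\]
In this sense Theorem \ref{th1} improves both terms of (\ref{old}). It requires a larger polynomial for $K$, and it uses a fixed stepsize in place of the stepsize search of Kohler and Krzy\.zak (2025).

\subsection{Rate of convergence for $(p,C)$--smooth regression functions}

\begin{corollary}\label{co1}
Let $X$ be bounded and let $m$ be $(p,C)$--smooth for some $p,C>0$. Define $\hat m_n$ as in Subsection \ref{se2ad}, with any $L\ge2$, $r\ge1$, $B\ge1$ and with $\kappa\ge4D+9$. If $\VAR\{Y|X\}$ is bounded, then for large $n$
\[
\EXP\|\hat m_n-m\|_X^2\le c\cdot n^{-\frac{2p}{2p+d}}.
\]
If instead $\EXP e^{c'Y^2}<\infty$ for some $c'>0$, the same holds with $n$ replaced by $n/\log n$ on the right-hand side.
\end{corollary}

\subsection{The optimal constant for Sobolev balls}
Let $S$ be compact, equal to the closure of its interior, and with boundary of measure zero. Let $X$ have the density $g\cdot1_S$, where $g:\R^d\to\R$ is uniformly continuous and $0<\inf g\le\sup g<\infty$. Let $v$ be continuous and positive on $S$. For $p>0$ let $m^{[p]}$ be the function with Fourier transform $\no{\omega}^p\,\hat m(\omega)$. For $C,M>0$ put
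\[
\W=\Big\{m:\R^d\to\R\ :\ \|m\|_2\le M,\ \ \|m\|_\infty\le M,\ \ \int_{\R^d}|m^{[p]}(x)|^2g(x)\,dx\le C^2\Big\}.
\]
For the Euclidean norm, constant $g$ and integer $p$, the integral is $g$ times the usual Sobolev seminorm $\sum_{i_1,\dots,i_p}\|\partial_{i_1}\cdots\partial_{i_p}m\|_2^2$. Set
\begin{equation}\label{pin}
R_n=\left(\frac{(p+d)(2p+d)}{p\,d}\cdot\frac{C^2n}V\right)^{\frac1{2p+d}},\qquad\En=\frac p{p+d}\cdot\frac{VR_n^d}n .
\end{equation}

\begin{theorem}\label{th2}
\textbf{a)} Define $\hat m_n$ as in Subsection \ref{se2ad}, with any $L\ge2$, $r\ge1$, $B\ge1$. There is $c_4$, depending only on $p,d,D$, such that for every constant $\kappa\ge c_4$
\[
\limsup_{n\to\infty}\ \En^{-1}\cdot\sup\ \EXP\|\hat m_n-m\|_X^2\le1+\frac{c_4}\kappa .
\]
The supremum is over all conditional distributions of $Y$ with $m\in\W$ and $\VAR\{Y|X\}\le v(X)$. If $\kappa\to\infty$ with $\kappa\le\log\log n$, the right-hand side can be replaced by $1$.

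\textbf{b)} If $Y$ given $X$ is normal with mean $m(X)$ and variance $v(X)$, then
\[
\liminf_{n\to\infty}\ \En^{-1}\cdot\inf_{\tilde m_n}\sup_{m\in\W}\EXP\|\tilde m_n-m\|_X^2\ge1 .
\]
The infimum is over all estimates, which may depend on $p,C,M,S,g$ and $v$.
\end{theorem}

\noindent\textbf{Remark 3.}
For $d=1$, $\no{\cdot}=|\cdot|$, uniform design on $[0,1]$ and constant $v$,
\[
\En=\big((2p+1)C^2\big)^{\frac1{2p+1}}\cdot\Big(\frac{p\cdot v}{\pi(p+1)n}\Big)^{\frac{2p}{2p+1}},
\]
which is Pinsker's formula. Part b) and the proof of part a) also show that Theorem \ref{th1} is sharp: neither of its two sums can be multiplied by a fixed factor below one for all choices of the exponents.

\medskip
\noindent\textbf{Remark 4.}
For constant $\kappa$ the estimate needs polynomially many arithmetic operations. We do not know whether the ratio $1+o(1)$ can be reached with a fixed polynomial. The results are asymptotic, the required networks are far larger than those used in practice, and we make no claim about small samples.

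\section{Proofs}\label{se4}

\subsection{Auxiliary results for the proof of Theorem \ref{th1}}
In this subsection and the next, (\ref{par}) is in force and $n$ is large. Constants and $o(\cdot)$ terms depend only on fixed quantities. We will use that
\[
\frac\rho A\le\frac\pi{\log n},\qquad\frac\rho A\cdot\Omega=\frac{\log n}2,\qquad\Omega\to\infty,\qquad\Omega^d\le n^{1-c}.
\]
All derivatives of $\sigma$ are bounded on $\R$. By the chain rule, the derivatives of any fixed order of $\theta\mapsto\phi_\theta(x)$ are therefore bounded by $(\log n)^c$, for $x\in S$ and $\theta$ within distance one of $\Theta$.

\begin{lemma}\label{le1}
Let $\theta\in\Theta$ and $1/2\le\gamma<1$. Then $\phi_\theta$ is holomorphic in a neighborhood of the tube $\{z\in\mathbb C^d:\|\im z\|_*\le\gamma\rho/A\}$, and $|\phi_\theta|\le1/\sin(\gamma\pi)$ on this tube.
\end{lemma}

\noindent\textbf{Proof.}
The function $\sigma(z)=\frac12+\frac12\tanh\frac z2$ is holomorphic for $|\im z|<\pi$. There
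\begin{equation}\label{imsig}
|\im\sigma(x+\ii y)|=\frac{|\sin y|}{2(\cosh x+\cos y)}\le\frac12\tan\frac{|y|}2,
\end{equation}
and for $y\ne0$ equality holds only at $x=0$. On the tube, the arguments of $\sigma$ in layer one have imaginary parts of modulus at most $\gamma y_1$. Suppose the bound $\gamma y_l$ holds in layer $l<L$. By (\ref{imsig}) and the convexity of $\tan$, the bound $\frac{rB}2\tan(\gamma y_l/2)\le\gamma y_{l+1}$ then holds in layer $l+1$. So all arguments stay in the strip $|\im z|\le\gamma\pi$, on which $|1+e^{-z}|\ge\sin(\gamma\pi)$. \hfill$\Box$

\medskip
The next lemma takes the place of a bound on covering numbers.

\begin{lemma}\label{le2}
Fix $\kappa\in\N$.

\textbf{a)} Fix a cube $Q$ and $\delta>0$. There is a linear space of real functions, of dimension at most
\[
(1+\delta)\cdot\vol(Q)\cdot\vol(\mathbb B)\cdot\Big(\frac{(\kappa+7)\Omega}{2\pi}\Big)^d,
\]
which approximates every $\phi_\theta$, $\theta\in\Theta$, uniformly on $Q$ within $n^{-\kappa/2-2}$.

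\textbf{b)} There is $c_5>0$ such that on every cube of side $c_5\rho/A$ the polynomials of degree at most $N_0=\lceil(\kappa/2+2)\log n\rceil$ achieve the same accuracy.
\end{lemma}

\noindent\textbf{Proof.}
a) Let $Q$ have side $\ell$. Let $Q'$ be the concentric cube of side $\ell'$, where $1<(\ell'/\ell)^d<1+\delta$. Put $s=\rho/A$ and
\[
\chi(z)=(2\pi s^2)^{-d/2}\int_{Q'}\exp\Big(-\sum_{i=1}^d\frac{(z_i-u_i)^2}{2s^2}\Big)du .
\]
This function is entire. For real $x,y$ it satisfies $\sum_{k\in\Z^d}\chi(x+\ell'k)=1$ and $|\chi(x+\ii y)|\le e^{\|y\|^2/(2s^2)}\chi(x)$. Take $\gamma=(\kappa+6)/(\kappa+7)$ in Lemma \ref{le1}. The periodic function
\[
\tilde\phi(z)=\sum_{k\in\Z^d}\chi(z+\ell'k)\,\phi_\theta(z+\ell'k)
\]
is then holomorphic and bounded by a constant on the tube. Since $0<\phi_\theta<1$ on $\R^d$, we have on $Q$
\[
|\tilde\phi-\phi_\theta|\le1-\chi\le2d\cdot e^{-(\ell'-\ell)^2/(8s^2)}\le e^{-c(\log n)^2}.
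\]
Consider the Fourier coefficient of $\tilde\phi$ at $\omega\in(2\pi/\ell')\Z^d$. Shift the domain of integration by $\ii y$, where $\|y\|_*=\gamma s$ and $\langle\omega,y\rangle=-\gamma s\no\omega$. This bounds the coefficient by $c\,e^{-\gamma s\no\omega}$. For $R=(\kappa+7)\Omega$ we have $e^{-\gamma sR}=n^{-\kappa/2-3}$. Hence the frequencies with $\no\omega>R$ contribute at most
\[
c\sum_{l\ge1}((l+1)R)^d\cdot n^{-l(\kappa/2+3)}=o(n^{-\kappa/2-2}).
\]
So we can use the real trigonometric polynomials with frequencies $\no\omega\le R$. Their dimension is $(1+o(1))\vol(\mathbb B)(\ell'R/(2\pi))^d$.

b) Choose $c_5$ such that $\|x-x_0\|_*\le\rho/(2eA)$ for all points $x$ of the cube, where $x_0$ is its center. By Lemma \ref{le1} with $\gamma=1/2$, the function $\zeta\mapsto\phi_\theta(x_0+\zeta(x-x_0))$ is holomorphic and bounded by one for $|\zeta|\le e$. By Cauchy's estimate, the Taylor polynomial of $\phi_\theta$ of degree $N_0$ around $x_0$ has error at most $\sum_{l>N_0}e^{-l}\le e^{-N_0}$ at $x$. \hfill$\Box$

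\medskip
In the following lemma it is essential that the exponent $2D$ does not depend on $\kappa$.

\begin{lemma}\label{le3}
Fix $\kappa\in\N$. Let $\tau\le n^\kappa$, $f\in\G(\tau)$, and let $\theta$ be uniform on $\Theta$. There is a measurable $q:\Theta\to\R$ with $|q|\le c\,n^{2D}\tau$ and
\[
\sup_{x\in S}|\EXP\{q(\theta)\phi_\theta(x)\}-f(x)|\le1/n .
\]
\end{lemma}

\noindent\textbf{Proof.}
Let $\vartheta\in\Theta^+$. The set $\Theta$ is a product of norm balls of radius at least one. So it contains a cube $W$ of side $c/n$ all of whose points are within $c'/n$ of $\vartheta$. Let $(p_l)$ be an orthonormal basis in $L_2(W)$ of the polynomials of degree at most $\kappa+1$, and put $k(\theta)=\sum_lp_l(\vartheta)p_l(\theta)$. Then $\int_WkP=P(\vartheta)$ for every such polynomial $P$. Rescaling $W$ to the unit cube shows $|k|\le c/\vol(W)$ on $W$. Taylor's formula around $\vartheta$ gives, for $x\in S$,
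\[
\Big|\int_Wk(\theta)\phi_\theta(x)\,d\theta-\phi_\vartheta(x)\Big|\le(\log n)^c\,n^{-\kappa-2}\le n^{-\kappa-1}.
\]
Put $q_\vartheta=\vol(\Theta)\cdot k\cdot1_W$. Since $\vol(\Theta)\le n^D$, we have $|q_\vartheta|\le c\,n^{2D}$. For $f=\sum_l\alpha_l\phi_{\vartheta_l}$ take $q=\sum_l\alpha_lq_{\vartheta_l}$. \hfill$\Box$

\medskip
From now on $\theta_k$ denotes the initial value $\theta_k^{(0)}$. Gradient descent on the outer weights alone produces the functions $\tilde f_0=0$ and
\begin{equation}\label{lin}
\tilde f_{t+1}(x)=\tilde f_t(x)+\sum_{i=1}^n\big(Y_i-\tilde f_t(X_i)\big)\cdot\frac1{2nK}\sum_{k=1}^K\phi_{\theta_k}(X_i)\phi_{\theta_k}(x).
\end{equation}
Put $\bar f=\frac1J\sum_j\tilde f_{t_j}$.

\begin{lemma}\label{le4}
If $\max_{i\le n}|Y_i|\le n$, then $\sup_{x\in S}|f_{\bar\bw}(x)-\bar f(x)|\le1/n$.
\end{lemma}

\noindent\textbf{Proof.}
Put $\bu_t=\sqrt K(w_k^{(t)})_k$ and $\varphi_t(x)=K^{-1/2}(\phi_{\theta_k^{(t)}}(x))_k$. Then $\|\varphi_t(x)\|\le1$, $f_{\bw^{(t)}}=\langle\bu_t,\varphi_t\rangle$, and
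\[
\bu_{t+1}=(I-H_t)\bu_t+\bz_t,\qquad H_t=\frac1{2n}\sum_{i=1}^n\varphi_t(X_i)\varphi_t(X_i)^T,\qquad\bz_t=\frac1{2n}\sum_{i=1}^nY_i\varphi_t(X_i).
\]
We have $0\preceq H_t\preceq I$ and $\|\bz_t\|\le n$. So for $t\le t_J$ we get $\|\bu_t\|\le nt_J$, $|w_k^{(t)}|\le nt_J/\sqrt K$ and $|f_{\bw^{(t)}}(X_i)-Y_i|\le2nt_J$. As long as $\theta_k^{(t)}$ is within distance one of $\Theta$, one step therefore moves it by at most $(\log n)^c(nt_J)^2K^{-3/2}$. Since $K\ge(nt_J)^4$, induction gives $\|\theta_k^{(t)}-\theta_k\|\le(\log n)^cn^{-4}t_J^{-3}$ for $t\le t_J$. Hence $\|\varphi_t-\varphi_0\|\le\delta:=(nt_J)^{-3}$ on $S$. The same bound holds for the feature vector built from the averaged inner weights.

We have $\tilde f_t=\langle\tilde\bu_t,\varphi_0\rangle$, where $\tilde\bu_0=0$ and $\tilde\bu_{t+1}=(I-H_0)\tilde\bu_t+\bz_0$. From $\|H_t-H_0\|\le\delta$ and $\|\bz_t-\bz_0\|\le n\delta$ we obtain
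\[
\|\bu_{t+1}-\tilde\bu_{t+1}\|\le\|\bu_t-\tilde\bu_t\|+2nt_J\delta .
\]
Thus $|f_{\bar\bw}-\bar f|\le2nt_J^2\delta+nt_J\delta\le1/n$ on $S$. \hfill$\Box$

\medskip
The last lemma of this subsection bounds the effect of deleting one observation. Define
\[
\psi_0(\mu)=1,\qquad\psi_s(\mu)=(1-\mu)^s-s\mu(1-\mu)^{s-1}\quad(s\ge1).
\]

\begin{lemma}\label{le5}
Let $G$ be a symmetric matrix with $0\preceq G\preceq I$, let $t\in\N$, and assume $h=e_i^T(I-(I-G)^t)e_i\le1/6$. Let $\by_0=\by$ and $\by_{s+1}=\by_s-G(I-e_ie_i^T)\by_s$. Then
\[
|e_i^T\by_t-e_i^T(I-G)^t\by|^2\le\frac{36h^2}{t+1}\sum_{s=0}^t\big(e_i^T\psi_s(G)\by\big)^2 .
\]
\end{lemma}

\noindent\textbf{Proof.}
Put $x_s=e_i^T\by_s$, $z_s=e_i^T(I-G)^s\by$ and $k_l=e_i^T(I-G)^lGe_i$. Iterating $\by_{s+1}=(I-G)\by_s+x_sGe_i$ gives
\[
x_s=z_s+\sum_{l=0}^{s-1}k_{s-1-l}\,x_l .
\]
The $k_l$ are nonnegative and nonincreasing, and $\sum_{l<t}k_l=h$. For $1\le s\le t$, Chebyshev's inequality for oppositely ordered sequences yields
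\[
\sum_{l=0}^{s-1}\frac{k_{s-1-l}}{\sqrt{l+1}}\le\frac hs\cdot2\sqrt s\le\frac{3h}{\sqrt{s+1}}.
\]
For the norm $[x]=\max_{0\le s\le t}\sqrt{s+1}\,|x_s|$ this means $[x-z]\le3h[x]\le3h[z]+\frac12[x-z]$. Hence $[x-z]\le6h[z]$. By telescoping, $\sum_{l=0}^s\psi_l(\mu)=(s+1)(1-\mu)^s$. So the Cauchy--Schwarz inequality gives $[z]^2\le\sum_{l=0}^t(e_i^T\psi_l(G)\by)^2$, and the claim follows. \hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}

The \textit{first step} passes to the linear recursion. We have $\PROB\{\max_{i\le n}|Y_i|>n\}\le\EXP Y^2/n\le c\nu/n$. Since $m$ and the truncated functions are bounded by $\beta$, Lemma \ref{le4} gives
\begin{equation}\label{s1}
\EXP\|m_n-m\|_X^2\le\EXP\|T_\beta\bar f-m\|_X^2+c\nu/n .
\end{equation}

The \textit{second step} decomposes the error. We work with $N=n+1$ observations. Put
\[
\Phi=\Big(\frac{\phi_{\theta_k}(X_l)}{\sqrt{2nK}}\Big)_{l\le N,\,k\le K},\qquad G=\Phi\Phi^T,\qquad h_i=e_i^T(I-(I-G)^{t_J})e_i .
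\]
The trace of $G$ is at most one, so $0\preceq G\preceq I$. Let $\tilde f_t^{(i)}$ and $\bar f^{(i)}$ be computed by (\ref{lin}) from the $n$ observations other than the $i$-th. Fix $\eta\in(0,1/6]$ with $(1+12J\eta)^2\le1+\epsilon$. By exchangeability,
\begin{equation}\label{s2}
\EXP\|T_\beta\bar f-m\|_X^2\le\frac1N\sum_{i=1}^N\EXP\big\{|\bar f^{(i)}(X_i)-m(X_i)|^21_{\{h_i\le\eta\}}\big\}+\frac{4\beta^2}N\sum_{i=1}^N\PROB\{h_i>\eta\}.
\end{equation}
Let $\bfm=(m(X_l))_{l\le N}$, and let $\by^{(i)}$ be the vector $(Y_l)_{l\le N}$ with $Y_i$ replaced by $m(X_i)$. If the recursion of Lemma \ref{le5} starts at $\by^{(i)}$, then $\by_t=\by^{(i)}-(\tilde f_t^{(i)}(X_l))_{l\le N}$. In particular, $e_i^T\by_t=m(X_i)-\tilde f_t^{(i)}(X_i)$.

For a polynomial $\psi$ put $\RR(\psi)=\frac1N\sum_i\EXP(e_i^T\psi(G)\by^{(i)})^2$. Given the design and the initial weights, the errors $Y_l-m(X_l)$ are independent and centered. They enter $e_i^T\psi(G)\by^{(i)}$ only through off-diagonal entries of $\psi(G)$, which agree up to sign with those of $I-\psi(G)$. Therefore
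\begin{equation}\label{bv}
\RR(\psi)\le\frac1N\EXP\Big\{\bfm^T\psi^2(G)\bfm+\nu\sum_{l=1}^Nv(X_l)\cdot e_l^T(1-\psi)^2(G)e_l\Big\}.
\end{equation}

On $[0,1]$ consider $I_j(\mu)=1_{\{\mu\le n/t_j\}}$, $I_j'(\mu)=1_{\{\mu>1/(nt_j)\}}$ and $\bar\psi(\mu)=\frac1J\sum_j(1-\mu)^{t_j}$. We have $(1-\mu)^{t_j}\le I_j+1/n$ and $1-(1-\mu)^{t_j}\le I_j'+1/n$. Moreover, $I_jI_k=I_{\max\{j,k\}}$ and $I_j'I_k'=I'_{\min\{j,k\}}$. Squaring the averages gives
\begin{equation}\label{f1}
\bar\psi^2\le\sum_j\gamma_jI_j+\frac3n,\qquad(1-\bar\psi)^2\le\sum_j\gamma_j'I_j'+\frac3n .
\end{equation}
Each of the two terms in the definition of $\psi_s$ lies in $[0,1]$ and, for $\mu>0$, sums over $s$ to $1/\mu$. Also $0\le1-\psi_s\le2\min\{1,s\mu\}$. Hence
\begin{equation}\label{f2}
\frac1{t_j+1}\sum_{s=0}^{t_j}\psi_s^2\le I_j+\frac2n,\qquad(1-\psi_s)^2\le4I_j'+\frac4n\quad(s\le t_j).
\end{equation}
Define
\[
T_{1,j}=\frac1N\EXP\|I_j(G)\bfm\|^2,\qquad T_{2,j}=\frac\nu N\EXP\sum_{l=1}^Nv(X_l)\|I_j'(G)e_l\|^2,
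\]
and $\RR^*=\sum_j(\gamma_jT_{1,j}+\gamma_j'T_{2,j})+c\nu/n$ with $c$ large enough. Since $\gamma_j,\gamma_j'\ge J^{-2}$, the bounds (\ref{bv})--(\ref{f2}) imply
\[
\RR(\bar\psi)\le\RR^*,\qquad\frac1{t_j+1}\sum_{s=0}^{t_j}\RR(\psi_s)\le4J^2\RR^* .
\]
On $\{h_i\le\eta\}$, Lemma \ref{le5} applies to every $t_j$ with $h\le\eta$. By Minkowski's inequality, the first term on the right of (\ref{s2}) is at most $(\sqrt{\RR^*}+6\eta\cdot2J\sqrt{\RR^*})^2$. So
\begin{equation}\label{s2b}
\EXP\|T_\beta\bar f-m\|_X^2\le(1+\epsilon)\RR^*+\frac{4\beta^2}n\sum_{i=1}^N\PROB\{h_i>\eta\}.
\end{equation}

The \textit{third step} bounds $T_{1,j}$. Let $\tau_j=n^{\kappa_j/2-2D-2}$ and $f\in\G(\tau_j)$. Take $q$ from Lemma \ref{le3}, so that $q^2\le c\,t_jn^{-4}$, and put $f_K=\frac1K\sum_kq(\theta_k)\phi_{\theta_k}$. For $x\in S$,
\[
\EXP|f_K(x)-f(x)|^2\le n^{-2}+c\,t_jn^{-4}/K\le2n^{-2}.
\]
The vector $\mathbf f=(f_K(X_l))_{l\le N}$ equals $\sqrt{2n}\,\Phi\bu$ with $\bu=K^{-1/2}(q(\theta_k))_k$. From $\|I_j(G)\Phi\|^2=\|I_j(G)G\|\le n/t_j$ we get $\|I_j(G)\mathbf f\|^2\le c\,n^{-2}$. Now $\|I_j(G)\bfm\|\le\|\bfm-\mathbf f\|+\|I_j(G)\mathbf f\|$, and $f_K$ is independent of the design. Hence $\sqrt{T_{1,j}}\le\|f-m\|_X+c/n$. Taking the infimum over $f$ and using $\Delta(\tau_j)\le\beta^2$, we obtain
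\begin{equation}\label{s3}
T_{1,j}\le\Delta(\tau_j)+c/n .
\end{equation}

The \textit{fourth step} bounds $T_{2,j}$. Partition $\R^d$ into congruent half-open cubes. Suppose that on each cube $Q$ meeting $S$, a linear space $\mathcal V_Q$ approximates all $\phi_\theta$, $\theta\in\Theta$, within $t_j^{-1/2}n^{-2}$. Let $\Pi$ be the orthogonal projection of $\R^N$ onto the vectors $(f(X_l))_l$ with $f|_Q\in\mathcal V_Q$ for all such $Q$. It is block diagonal with respect to the cubes, so
\begin{equation}\label{tr}
\sum_{l:X_l\in Q}\|\Pi e_l\|^2\le\dim\mathcal V_Q .
\end{equation}
Each column of $\Phi$ has squared distance at most $t_j^{-1}n^{-4}/K$ from the range of $\Pi$. Therefore
\begin{equation}\label{orth}
\bz^TG\bz=\|\Phi^T\bz\|^2\le t_j^{-1}n^{-4}\qquad\text{for }\bz=(I-\Pi)e_l,\quad l=1,\dots,N .
\end{equation}
Since $I_j'(\mu)\le nt_j\mu$, it follows that $\|I_j'(G)e_l\|\le\|\Pi e_l\|+1/n$, and so $\|I_j'(G)e_l\|^2\le\|\Pi e_l\|^2+3/n$.

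Let $\delta>0$. As $S$ is compact and $v$ is continuous, cubes of a small fixed side satisfy
\[
\sum_{Q:Q\cap S\ne\emptyset}\vol(Q)\sup_{Q\cap S}v\le\int_Sv(x)\,dx+\delta .
\]
On these cubes we use the spaces of Lemma \ref{le2} a) and apply (\ref{tr}). Since $\delta$ is arbitrary, the result is
\begin{equation}\label{s4}
T_{2,j}\le\frac\nu n\cdot(V+o(1))\cdot\big((\kappa_j+7)\Omega\big)^d .
\end{equation}

The \textit{fifth step} proves
\begin{equation}\label{s5}
\sum_{i=1}^N\PROB\{h_i>\eta\}\le\big(c\cdot\vol(S\setminus U)+o(1)\big)\cdot\Omega^d .
\end{equation}
Define $\Pi$ as in the fourth step with $j=J$, but with the small cubes and the polynomials of Lemma \ref{le2} b). Then $\dim\mathcal V_Q\le(N_0+1)^d\le c\,\Omega^d\vol(Q)$. The matrix $I-(I-G)^{t_J}$ is positive semidefinite and bounded above both by $I$ and by $t_JG$. With (\ref{orth}) this gives $\sqrt{h_i}\le\|\Pi e_i\|+n^{-2}$. So $h_i>\eta$ implies $\|\Pi e_i\|^2>\eta/4$. By (\ref{tr}), a cube $Q$ contains at most $c\,\Omega^d\vol(Q)/\eta$ points $X_i$ with $h_i>\eta$.

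Given $\delta>0$, choose an open set $U_0$ with compact closure in $U$ and $\vol(U\setminus U_0)\le\delta$. The side of the cubes tends to zero. So the cubes meeting the compact set $S\setminus U_0$ have total volume at most $\vol(S\setminus U)+2\delta$ for large $n$. It remains to show that, with probability $1-o(1/n)$, the other cubes contain no point with $h_i>\eta$.

Any other cube which meets $S$ meets $U_0$. For large $n$ these cubes lie in a fixed compact subset of $U$, on which $\PROB_X\ge c\cdot\vol$. Divide each of them into $(4dN_0^2)^d$ congruent subcubes. Each subcube has probability at least $c\,(\Omega\log n)^{-d}\ge n^{-1+c'}$, so there are at most $n$ subcubes. By the binomial tail bound, with probability $1-o(1/n)$ each of them contains at least $16/\eta$ design points.

By Markov's inequality for polynomials, a polynomial $P$ of degree at most $N_0$ on an interval of length $\ell$ satisfies $\max|P'|\le(2N_0^2/\ell)\max|P|$. Apply this in each coordinate to $P\in\mathcal V_Q$. It shows that $|P|\ge\frac12\sup_Q|P|$ on a subcube whose closure contains a maximum point of $|P|$. On the above event we thus have, for $X_i\in Q$,
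\[
\|\Pi e_i\|^2=\sup_{P\in\mathcal V_Q\setminus\{0\}}\frac{P(X_i)^2}{\sum_{l:X_l\in Q}P(X_l)^2}\le\frac\eta4 .
\]
This proves (\ref{s5}).

The theorem follows from (\ref{s1}), (\ref{s2b}), (\ref{s3}), (\ref{s4}) and (\ref{s5}), because $\Omega\to\infty$. \hfill$\Box$

\subsection{Auxiliary results for the proofs of Corollary \ref{co1} and Theorem \ref{th2}}
The next lemma is a converse to Lemma \ref{le2} a). It rests on a subnetwork which has a pole exactly on the boundary of the region covered by Lemma \ref{le1}. Put $\kappa_0=4D+8$.

\begin{lemma}\label{le6}
Fix $B\ge1$, $k\in\N$ and $\Lambda_0>\max_{x\in S}\|x\|_*$. Let $A\ge(\log n)^2$ and $\Lambda\ge\Lambda_0$ satisfy (\ref{par}). For large $n$, every real-valued function
\[
f(x)=\int_{\no\omega\le k\Omega}F(\omega)e^{\ii\langle\omega,x\rangle}d\omega\qquad\text{with}\quad\int|F(\omega)|\,d\omega\le n
\]
is within $1/n$ of an element of $\G(n^{k/2+2})$, uniformly on $S$. In particular, if $\kappa_j=k+\kappa_0$, then
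\[
\sqrt{\Delta(n^{\kappa_j/2-2D-2})}\le\|f-m\|_X+1/n .
\]
\end{lemma}

\noindent\textbf{Proof.}
The \textit{first step} constructs the subnetwork. Put
\[
u_1(z)=z,\qquad u_{l+1}(z)=\frac{rB}2\tanh\frac{u_l(z)}2,\qquad H(z)=\sigma(u_L(z)).
\]
Let $\no a\le A$, $|b|\le\Lambda A$ and $s_i=(-1)^{i-1}$. Choose
\[
(a_i,b_i)=s_i\cdot(a,b),\qquad w_{i,j}^{(l)}=s_is_jB\quad(j\ge1),\qquad w_{i,0}^{(l)}=-s_i\frac B2\sum_{j=1}^rs_j .
\]
These weights belong to $\Theta$. We have $\sigma(s_ju)=\frac12+\frac{s_j}2\tanh\frac u2$. By induction, neuron $i$ of layer $l$ has the argument $s_iu_l(\langle a,x\rangle+b)$. So $\phi_\theta(x)=H(\langle a,x\rangle+b)$.

The \textit{second step} shows that $\Gamma(\xi)=\int_\R H'(u)e^{-\ii\xi u}du$ satisfies
\begin{equation}\label{gam}
|\Gamma(\xi)|\ge e^{-\rho\xi}\qquad\text{for large }\xi .
\end{equation}
Recall that $y_l<\pi$ for $l<L$. By (\ref{imsig}) and continuity there is $\rho_1>\rho$ such that, on the strip $|\im z|\le\rho_1$, all $|\im u_l|$ with $l<L$ are bounded by a constant less than $\pi$. On this strip $u_L$ is holomorphic, and $u_L'$ has no zero because $\tanh'$ has none. As $\re z\to\pm\infty$, $u_L$ tends to real limits and $|u_L'(z)|\le c\,e^{-|\re z|}$, uniformly in the strip. Hence $H$ has finitely many poles in the strip, all simple, and $H'$ decays exponentially at both ends.

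If $|\im z|\le\rho$, then (\ref{imsig}) gives $|\im u_L(z)|\le\pi$, with equality only for $z=\pm\ii\rho$. By (\ref{rho}), $u_L(\pm\ii\rho)=\pm\ii\pi$. After decreasing $\rho_1$, the poles in the strip are therefore exactly $\pm\ii\rho$. Let $\alpha\ne0$ be the residue of $H$ at $-\ii\rho$. The residue of $H'(z)e^{-\ii\xi z}$ there is $\ii\xi\alpha e^{-\rho\xi}$. Moving the path of integration to $\im z=-\rho_1$ gives $\Gamma(\xi)=2\pi\alpha\xi e^{-\rho\xi}+O(e^{-\rho_1\xi})$, which implies (\ref{gam}).

The \textit{third step} represents $f$. Let $\xi=k\Omega/A$, so that $e^{\rho\xi}=n^{k/2}$. For $\no\omega\le k\Omega$ and $x\in S$ put $a=\omega/\xi$ and $u=\langle a,x\rangle$. Then $\no a\le A$ and $|u|\le(\Lambda-c)A$. Truncation of the integral and integration by parts give
\begin{align*}
\Gamma(\xi)e^{\ii\langle\omega,x\rangle}&=\int_\R H'(u+b)e^{-\ii\xi b}db\\
&=\Big[H(u+b)e^{-\ii\xi b}\Big]_{b=-\Lambda A}^{\Lambda A}+\ii\xi\int_{-\Lambda A}^{\Lambda A}H(u+b)e^{-\ii\xi b}db+O(e^{-cA}).
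\end{align*}
Multiply by $F(\omega)/\Gamma(\xi)$, integrate over $\omega$, and take real parts. Up to an error $O(n^{k/2+1}e^{-cA})=o(1/n)$, this writes $f$ on $S$ as the integral of $\phi_\theta$ against a signed measure on $\Theta$. The total variation of the measure is at most $(2+2\Lambda k\Omega)\,n^{k/2+1}\le n^{k/2+2}$. Since $\phi_\theta(x)$ is uniformly continuous on $\Theta\times S$, the integral is a uniform limit of elements of $\G(n^{k/2+2})$. \hfill$\Box$

\begin{lemma}\label{le7}
Assume $|m|\le\log n$ on $S$ and $\VAR\{Y|X\}\le c\log n$. Then every candidate $m_{n_l}$ in Subsection \ref{se2ad} satisfies
\[
\Big(1-\frac1{\log n}\Big)\cdot\EXP\|\hat m_n-m\|_X^2\le\EXP\|m_{n_l}-m\|_X^2+\frac{(\log n)^{c'}}n .
\]
\end{lemma}

\noindent\textbf{Proof.}
Condition on the candidates $f_1,f_2,\dots$ and put $d_j=\|f_j-m\|_X^2$. Let $Z_j$ be the mean over the testing data of
\[
|f_j(X)-Y|^2-|m(X)-Y|^2=(f_j-m)^2(X)-2(Y-m(X))(f_j-m)(X).
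\]
Then $\EXP Z_j=d_j$ and $\VAR\,Z_j\le c\,d_j(\log n)^3/n$. The selected index $\hat\jmath$ minimizes $Z_j$. With $\delta=1/\log n$ we get for every $j_0$
\[
(1-\delta)d_{\hat\jmath}\le Z_{j_0}+\sum_j(d_j-Z_j-\delta d_j)_+ .
\]
Terms with $d_j=0$ vanish a.s. For the others we use $(x-a)_+\le x^2/(4a)$, which bounds the expectation of each by $c(\log n)^4/n$. There are at most $(\log n)^c$ terms. \hfill$\Box$

\medskip
Below, Theorem \ref{th1} and Lemma \ref{le6} are applied with the sample size $n_l=(1+o(1))n$, and $\Omega$ refers to this sample size. Neighboring values of $A$ in the grid have ratio $1+o(1)$.

\subsection{Proof of Corollary \ref{co1}}
Take $v$ constant. Let $\nu=1$ in the first case. In the second case let $\nu=\log n$ and modify the data as in Remark 1. Consider a candidate with $J=1$, $\kappa_1=\kappa_0+1$, a fixed integer $\beta\ge\max_S|m|$, and $A$ such that $\Omega=(1+o(1))(n/\nu)^{1/(2p+d)}$.

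Multiplying $m$ by a smooth cutoff gives a compactly supported $(p,C')$--smooth function $m_0$ which equals $m$ on $S$. Let $\hat\Psi$ be smooth, real, even, supported in $\mathbb B$ and equal to one near the origin. Put $f=m_0*(\Omega^d\Psi(\Omega\,\cdot))$. The kernel $\Psi$ has integral one and all its higher moments vanish. So Taylor's formula gives $\|f-m_0\|_\infty\le c\,\Omega^{-p}$. Furthermore, $\hat f$ is supported in $\Omega\mathbb B$ and $\int|\hat f|\le c\,\Omega^d=o(n)$. By Lemma \ref{le6} with $k=1$ and Theorem \ref{th1}, the candidate has expected $L_2$ error at most
\[
c\cdot\big(\Omega^{-2p}+\nu\,\Omega^d/n\big)\le c'\cdot(n/\nu)^{-2p/(2p+d)}.
\]
Lemma \ref{le7} transfers this bound to $\hat m_n$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2} a)}
The set $U$ contains the interior of $S$, so $\vol(S\setminus U)=0$. Let $\kappa$ be constant, and set
\[
J=\kappa,\qquad k=\lfloor\kappa/2\rfloor,\qquad\kappa_j=\kappa_0+\Big\lceil k\cdot\Big(\frac{j+1}J\Big)^{1/p}\Big\rceil,\qquad\beta=\lceil M\rceil .
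\]
Then $\kappa_J\le\kappa$ if $c_4$ is large. Choose $A$ in the grid such that $R:=k\Omega=(1+o(1))R_n$. We bound the two sums in Theorem \ref{th1} for this candidate, uniformly over $m\in\W$.

The \textit{first step} shows
\begin{equation}\label{ua}
\sum_j\gamma_j\cdot\Delta\big(n_l^{\kappa_j/2-2D-2}\big)\le(C^2+o(1))\cdot R^{-2p}.
\end{equation}
Let $\chi_j:\R^d\to[0,1]$ be continuous and even, equal to one for $\no\omega^p\le j/J$ and to zero for $\no\omega^p\ge(j+1)/J$. Define $f_j$ by $\hat f_j(\omega)=\chi_j(\omega/R)\hat m(\omega)$. Its frequencies satisfy $\no\omega\le(\kappa_j-\kappa_0)\Omega$, and $\int|\hat f_j|\le cMR^{d/2}=o(n)$. By Lemma \ref{le6} it suffices to bound $\sum_j\gamma_j\|m-f_j\|_X^2$.

The function $b_j(\omega)=(1-\chi_j(\omega))\no\omega^{-p}$ is continuous and vanishes near the origin and at infinity. Only indices $j<J\no\omega^p$ have $b_j(\omega)\ne0$, and $\sum_{j\le i}\gamma_j=(i/J)^2$. Hence
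\begin{equation}\label{sq}
\sum_j\gamma_jb_j(\omega)^2\le1 .
\end{equation}
Let $\mathcal M_b$ be the operator on $L_2(\R^d)$ which multiplies the Fourier transform by $b(\omega/R)$. Then $m-f_j=R^{-p}\mathcal M_{b_j}m^{[p]}$.

If $b=\hat\Psi$ for a Schwartz function $\Psi$, then by Young's inequality the commutator of $\mathcal M_b$ and multiplication by $\sqrt g$ has norm at most
\[
\int|\Psi(z)|\cdot\sup_x\big|\sqrt{g(x)}-\sqrt{g(x-z/R)}\big|\,dz .
\]
This tends to zero, because $\sqrt g$ is bounded and uniformly continuous. Each $b_j$ is a uniform limit of Schwartz functions, so its commutator tends to zero in norm as well. We also have $\|m^{[p]}\|_2^2\le C^2/\inf g$. With Plancherel's identity and (\ref{sq}) we conclude
\[
R^{2p}\sum_j\gamma_j\|m-f_j\|_X^2\le\sum_j\gamma_j\big\|\mathcal M_{b_j}(\sqrt g\,m^{[p]})\big\|_2^2+o(1)\le\|\sqrt g\,m^{[p]}\|_2^2+o(1).
\]
This proves (\ref{ua}).

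The \textit{second step} treats the variance. Since $\gamma_j'=\int_{(j-1)/J}^{j/J}2(1-u)\,du$, we have
\begin{equation}\label{ub}
\sum_j\gamma_j'\Big(\frac{\kappa_j+7}k\Big)^d\le\int_0^12(1-u)\Big(u+\frac2J\Big)^{d/p}du+\frac c\kappa\le\frac{2p^2}{(p+d)(2p+d)}+\frac{c'}\kappa ,
\end{equation}
with constants depending only on $p,d,D$.

The \textit{third step} combines these bounds. By (\ref{pin}),
\begin{equation}\label{bal}
C^2R_n^{-2p}=\frac{p\,d}{(p+d)(2p+d)}\cdot\frac{VR_n^d}n,\qquad\text{and}\qquad\frac{p\,d+2p^2}{(p+d)(2p+d)}=\frac p{p+d}.
\end{equation}
Apply Theorem \ref{th1} with $\nu=1$ and arbitrarily small $\epsilon$. By (\ref{ua}), (\ref{ub}) and (\ref{bal}), the candidate has expected $L_2$ error at most $(1+c_4/\kappa+o(1))\En$. Lemma \ref{le7} gives the first claim.

Now let $\kappa\to\infty$. For each constant $\kappa'$, the parameters chosen above for $\kappa'$ are eventually among the candidates. Theorem \ref{th1} still applies to them, since it puts no upper bound on $K$. So the limit superior is at most $1+c_4/\kappa'$ for every large $\kappa'$. \hfill$\Box$

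\subsection{Proof of Theorem \ref{th2} b)}
The \textit{first step} defines a prior. Fix $\delta\in(0,1/2)$ and write $R=R_n$. For a cube $Q\subseteq S$ put $g_Q=\max_Qg$ and $v_Q=\min_Qv$. Choose finitely many closed cubes $Q\subseteq S$, with disjoint interiors and a common side $\ell$, such that
\[
\min_Qg\ge(1-\delta)g_Q\qquad\text{and}\qquad\sum_Q\ell^dv_Q\ge(1-\delta)\int_Sv(x)\,dx .
\]
Let $\chi_Q:\R^d\to[0,1]$ be smooth, supported in the interior of $Q$, and equal to one on a fraction $1-\delta/2$ of $Q$. For $\iota=(Q,\omega)$ with $\omega\in(2\pi/\ell)\Z^d$ and $\delta R\le\no\omega<R$ put
\[
\varphi_\iota(x)=\frac{\chi_Q(x)\,(\cos\langle\omega,x\rangle+\sin\langle\omega,x\rangle)}{\sqrt{g_Q\ell^d}},\quad x_\iota=\Big(\frac{\no\omega}R\Big)^p,\quad\tau_\iota^2=(1-\delta)\frac{v_Q}n\Big(\frac1{x_\iota}-1\Big).
\]
Let $m=\sum_\iota\zeta_\iota\varphi_\iota$ with independent centered normal $\zeta_\iota$ of variance $\tau_\iota^2$. The number of indices is of order $R^d$, and $\tau_\iota^2\le c/n$.

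The functions $\ell^{-d/2}(\cos\langle\omega,x\rangle+\sin\langle\omega,x\rangle)$ are orthonormal in $L_2(Q)$, and their squares are at most $2\ell^{-d}$. For the vector $\varphi=(\varphi_\iota)_\iota$ this gives
\begin{equation}\label{gram}
(1-\delta)^2\le\|\varphi_\iota\|_X^2\le1,\qquad\EXP\frac{\varphi(X)\varphi(X)^T}{v(X)}\preceq\operatorname{diag}(1/v_Q).
\end{equation}
For continuous $F$ on $[0,1]$, convergence of Riemann sums gives
\begin{equation}\label{riem}
\sum_\iota\frac{v_Q}nF(x_\iota)=\frac{V'R^d}n\Big(\int_\delta^1F(u^p)\cdot d\cdot u^{d-1}du+o(1)\Big),
\end{equation}
where $V'=(2\pi)^{-d}\vol(\mathbb B)\sum_Q\ell^dv_Q$ lies between $(1-\delta)V$ and $V$.

The \textit{second step} bounds the Bayes risk. The posterior covariance matrix of $\zeta$ is
\[
\Big(\operatorname{diag}(\tau_\iota^{-2})+\sum_{i=1}^n\frac{\varphi(X_i)\varphi(X_i)^T}{v(X_i)}\Big)^{-1}.
\]
Inversion is convex and decreasing on positive definite matrices. By (\ref{gram}), the expectation of this matrix is thus at least $\operatorname{diag}((\tau_\iota^{-2}+n/v_Q)^{-1})$. The Bayes risk is the trace of the product of this expectation with $\EXP\{\varphi(X)\varphi(X)^T\}$. By (\ref{riem}) it is at least
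\begin{equation}\label{bayes}
\sum_\iota\frac{\|\varphi_\iota\|_X^2}{\tau_\iota^{-2}+n/v_Q}\ge(1-\delta)^3\sum_\iota\frac{v_Q}n(1-x_\iota)\ge(1-\delta)^4\,\frac{VR^d}n\Big(\frac p{p+d}-\delta^d-o(1)\Big).
\end{equation}

The \textit{third step} shows that, for a suitable $c_6$, the event
\[
E_n=\{m\in\W,\ \|m\|_X^2\le c_6\En\}
\]
has prior probability tending to one. Put $\mathcal N(f)=\int|f^{[p]}|^2g$. Let $f_\omega(x)=\chi_Q(x)e^{\ii\langle\omega,x\rangle}$. By dominated convergence, as $\no\omega\to\infty$,
\[
\big\|f_\omega^{[p]}-\no\omega^pf_\omega\big\|_2^2=(2\pi)^{-d}\int\big(\no{\omega+z}^p-\no\omega^p\big)^2|\hat\chi_Q(z)|^2dz=o(\no\omega^{2p}).
\]
So $\mathcal N(\varphi_\iota)\le(1+o(1))\no\omega^{2p}$ uniformly in $\iota$. With (\ref{riem}) and (\ref{bal}) we get
\[
\EXP\,\mathcal N(m)\le(1-\delta+o(1))\,R^{2p}\sum_\iota\frac{v_Q}nx_\iota(1-x_\iota)\le(1-\delta+o(1))\,C^2 .
\]
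By the Leibniz rule and orthonormality, the partial derivatives of $m$ of a fixed order $k\ge0$ have $L_2$ norm at most $cR^k\|\zeta\|$. Together with $\no\omega^{2p}\le R^{2p}(1+(\no\omega/R)^{2\lceil p\rceil})$ this gives $\mathcal N(m)\le cR^{2p}\|\zeta\|^2$. Hence $\mathcal N(m)$ is a weighted sum of independent $\chi_1^2$ variables. The weights are nonnegative, have bounded sum, and are at most $cR^{2p}/n=o(1)$. So the variance of $\mathcal N(m)$ tends to zero, and $\PROB\{\mathcal N(m)\le C^2\}\to1$.

By the law of large numbers, $\|\zeta\|^2\le cR^d/n$ with probability tending to one. On this event $\|m\|_2^2$ and $\|m\|_X^2$ are $O(\En)$, and $m$ has Lipschitz constant at most $cR^{1+d/2}\|\zeta\|\le n^2$. Each $m(x)$ is centered normal with variance at most $cR^d/n=O(n^{-2p/(2p+d)})$. A union bound over a grid of mesh $n^{-3}$ in the cubes shows $\|m\|_\infty\to0$ in probability. Thus $\PROB(E_n)\to1$.

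The \textit{fourth step} restricts the prior to $\W$. Given an estimate $\tilde m_n$, let $m_n'$ be its projection in $L_2(\PROB_X)$ onto the ball of radius $\sqrt{c_6\En}$ around zero. On $E_n$ the projection does not increase the error. With expectations on the right taken over the prior and the data,
\[
\sup_{m\in\W}\EXP\|\tilde m_n-m\|_X^2\ge\EXP\|m_n'-m\|_X^2-\EXP\big\{(\sqrt{c_6\En}+\|m\|_X)^21_{E_n^c}\big\}.
\]
The first term on the right is bounded below by (\ref{bayes}). The second is $o(\En)$ by the Cauchy--Schwarz inequality, since $\EXP\|m\|_X^4\le c\,\En^2$. Letting $n\to\infty$ and then $\delta\to0$ completes the proof. \hfill$\Box$

\end{document}
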